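\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,booktabs}

\newcommand{\MRF}{\ensuremath{\mathrm{MRF}}}
\newcommand{\OPT}{\ensuremath{\mathrm{OPT}}}
\newcommand{\ALG}{\ensuremath{\mathrm{ALG}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Self-Adjusting Lists with Dependencies:\\
A Two-Color Proof of 4-Competitiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A packet classifier that stores its rules in a linked list can promote the
rules it uses often, provided that each rule stays behind the rules it depends
on. Pacut, Vanerio, Addanki, Pourdamghani, R\'etv\'ari and Schmid proposed the
algorithm Move-Recursively-Forward for this task. They proved that, when
visiting a node and transposing two neighbors both cost~$1$, it is strictly
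4-competitive on access sequences for every acyclic dependency graph.

We give a simpler proof of this theorem. For each request, color red the nodes
that the optimal offline algorithm visits, and color the others white. Only red
nodes move forward, so every white node that the online algorithm visits
accounts for a destroyed inversion. The theorem follows because no more
inversions are destroyed than created. The proof needs no decomposition of the
list along the recursive calls and no potential function.
\end{abstract}

\section{Introduction}

The simplest packet classifier scans a list of rules until one of them matches
the packet. The scan is fast if the popular rules are near the head, which
suggests adapting the list to the traffic, as Move-To-Front does~\cite{ST}.
However, two rules that can match the same packet have to remain in priority
order, so the matched rule may be unable to reach the front.

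Pacut et al.~\cite{Pacut} modeled this situation as \emph{online list access
with precedence constraints}. Their algorithm, Move-Recursively-Forward (\MRF),
advances the requested node until a dependency blocks it, and then continues
with the blocking node. Their main result~\cite[Theorem~6]{Pacut} is that \MRF{}
is strictly 4-competitive when all transpositions are paid at unit cost.

What makes their analysis longer than that of Move-To-Front is that one request
can move many nodes, each past a different part of the list. We show that these
nodes need not be told apart. It is enough to know that \emph{the optimal
offline algorithm visits all of them while serving the same request}.

\subsection{Contributions}

\paragraph{A shorter competitive analysis.}
We reprove the main theorem of~\cite{Pacut} for the same algorithm and cost
model, for every dependency DAG, and with no additive constant
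(Theorem~\ref{thm:main}). The proof is self-contained.

The original proof lists the moved nodes $d_1,\dots,d_\delta$ and attaches three
sets $K_j,L_j,S_j$ to each of them. It proves two identities for unions of these
sets, uses them in two further lemmas on created and destroyed inversions, bounds
the rearrangement cost by a telescoping sum, and combines the results through a
potential function~\cite[Lemmas~1, 3--5 and Theorems~2, 6]{Pacut}. The sets are
needed because the offline list is cut at every $d_j$. We cut it only once, at
the requested node. The part in front of this cut is closed under dependencies,
so the recursion cannot leave it (Lemma~\ref{lem:white}). This invariant replaces
the sets and the lemmas about them, and what remains is a count over the whole
input.

\paragraph{Extensions.}
The same count gives the other two upper bounds of~\cite{Pacut}. One concerns
visits that cost $\alpha\ge1$ (Corollary~\ref{cor:alpha}). The other allows
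insertions and deletions, assuming transitive constraints, insertions that cost
the length of the list, and an access before each deletion
(Corollary~\ref{cor:update}).

\subsection{Related Work}

\paragraph{List access with precedence constraints.}
The closest work is~\cite{Pacut} and its companion preprint~\cite{PacutList},
which contains the same proof. The theorem also appears in the later conference
paper~\cite{Addanki}. Our comparison above refers to the proof in the two
preprints, the simplest that we know. That proof uses the fact that the moved
nodes have the same order in both lists. Our invariant is a consequence of this
fact, and the only one that turns out to be needed.

\paragraph{Analyses of Move-To-Front.}
Comparing two lists by their inversions is the idea of Sleator and
Tarjan~\cite{ST}, and our proof rests on it. Doing so without a potential is also
known for Move-To-Front: Avin, van Duijn and Schmid~\cite[Section~2.1]{Avin}
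obtain the ratio~4 by a charging argument over pairs of nodes. They treat lists
without dependencies, where every online transposition involves the requested
node.

\paragraph{Promotion of linear extensions.}
We write \MRF{} as one pass of conditional transpositions. This way of writing it
comes from combinatorics. Up to reversing the list, the rearrangement made by
\MRF{} is the extended promotion operator with which Ayyer, Klee and
Schilling~\cite{AKS} generalized the Move-To-Front Markov chain. The description
of Sch\"utzenberger's promotion by conditional transpositions is due to Haiman
and to Malvenuto and Reutenauer; see Stanley's survey~\cite{Stanley}. We use no
theorem from this literature.

\subsection{Organization}

Section~\ref{sec:list} defines the model and the algorithm, and
Section~\ref{sec:analysis} contains the proof. Sections~\ref{sec:alpha}
and~\ref{sec:update} derive the two extensions, and Section~\ref{sec:conclusions}
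concludes.

\section{Self-adjusting Lists under Precedence Constraints}
\label{sec:list}

The model and the algorithm in this section are those of~\cite{Pacut}.

\subsection{Optimization Model}

\paragraph{The list and its constraints.}
A list holds the nodes of a directed acyclic graph $G$, with the head at
position~$1$. If $(u,v)$ is an edge of $G$, we call $v$ a \emph{dependency}
of~$u$. A list is \emph{feasible} if each node is behind all of its dependencies.
Every algorithm starts from the same feasible list and must keep its list
feasible at all times.

\paragraph{Requests and costs.}
The input $\sigma$ is a sequence of access requests to nodes. To access the node
at position $p$, an algorithm \emph{visits} the first $p$ nodes and pays~$p$.
Between accesses it may transpose neighboring nodes, paying~$1$ for each
transposition.

\subsection{Competitive Ratio}

Write $\ALG(\sigma)$ for the total cost of an algorithm \ALG{} on $\sigma$, and
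let \OPT{} be an optimal algorithm that knows $\sigma$ in advance. An online
algorithm \ALG{} is \emph{strictly $c$-competitive} if
$\ALG(\sigma)\le c\cdot\OPT(\sigma)$ for all~$\sigma$.

\subsection{Algorithm Move-Recursively-Forward}
\label{sec:alg}

After accessing a node $x$, the algorithm calls $\MRF(x)$. A call $\MRF(y)$
transposes $y$ forward until it is at the head, where the procedure ends, or
directly behind one of its dependencies $z$, where the procedure calls $\MRF(z)$.

Call the argument of the current call the \emph{runner}. If $x$ is at position
$p$, unrolling the recursion gives the following loop.

\begin{quote}
The first runner is $x$. For $i=p,p-1,\dots,2$, the runner $y$, which is at
position $i$, \emph{meets} the node $z$ at position $i-1$:
\begin{itemize}
\item if $z$ is a dependency of $y$, then $z$ becomes the runner;
\item otherwise, $y$ and $z$ are transposed.
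\end{itemize}
\end{quote}

We call each iteration a \emph{step}. Either branch leaves the runner at position
$i-1$ and does not touch the positions before it. So the $p-1$ steps meet the
$p-1$ nodes that were in front of $x$, each exactly once.

\section{Competitive Analysis with Two Colors}
\label{sec:analysis}

\paragraph{Analysis overview.}
We run \MRF{} and \OPT{} side by side. For each request, both algorithms access
the node, then \MRF{} makes its steps, and then \OPT{} makes its transpositions.
A step that meets a node visited by \OPT{} is paid for by that visit. We show
that every other step brings the two lists closer together.

\subsection{Preliminaries and Notation}

\paragraph{Inversions.}
An \emph{inversion} is a pair of nodes that the lists of \MRF{} and \OPT{} order
differently. There are none at the start, and a transposition in either list
creates or destroys exactly one.

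\paragraph{Colors.}
During a request, a node is \emph{red} if \OPT{} visits it to serve this request,
and \emph{white} otherwise. A step gets the color of the node that the runner
meets. Table~\ref{tab:example} shows an example.

\begin{table}[ht]
\centering
\begin{tabular}{cccll}
\toprule
List of \MRF & Runner & Node met & Color & Effect of the step\\
\midrule
$a\,b\,c\,d\,x$ & $x$ & $d$ & red   & creates an inversion\\
$a\,b\,c\,x\,d$ & $x$ & $c$ & white & destroys an inversion\\
$a\,b\,x\,c\,d$ & $x$ & $b$ & red   & $b$ becomes the runner\\
$a\,b\,x\,c\,d$ & $b$ & $a$ & white & destroys an inversion\\
\bottomrule
\end{tabular}
\caption{The steps after a request to $x$, when the only edge of $G$ is $(x,b)$
and the list of \OPT{} is $b\,d\,x\,a\,c$. The resulting list of \MRF{} is
$b\,a\,x\,c\,d$.}
\label{tab:example}
\end{table}

\subsection{What Does a White Step Do?}

\begin{lemma}
\label{lem:white}
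Every white step destroys an inversion.
\end{lemma}

\begin{proof}
The red nodes form a prefix of the feasible list of \OPT, so every dependency of
a red node is red. The requested node is red, and hence so is every runner. A
white node $z$ is therefore not a dependency of the runner $y$ that meets it, and
the step moves $y$ in front of $z$. This is their order in the list of \OPT,
where red precedes white.
\end{proof}

\subsection{Bounding the Competitive Ratio}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:list}, \MRF{} is strictly 4-competitive for
every directed acyclic graph~$G$.
\end{theorem}

\begin{proof}
Let $\sigma$ have $m$ requests. Suppose that, over all of $\sigma$, \MRF{} makes
$R$ red and $W$ white steps, while \OPT{} makes $A$ visits and $X$
transpositions. Thus $\OPT(\sigma)=A+X$.

In each request, the requested node and the nodes met in red steps are distinct,
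and \OPT{} visits all of them. Hence
\begin{equation}
\label{eq:red}
m+R\le A.
\end{equation}
An inversion has to be created before it is destroyed. By Lemma~\ref{lem:white},
each white step destroys one, and only a red step or a transposition of \OPT{}
can create one. Hence
\begin{equation}
\label{eq:white}
W\le R+X.
\end{equation}
Finally, \MRF{} pays $1$ for visiting each requested node, and at most $2$ per
step: one for having visited the node met, and at most one for a transposition.
Therefore
\[
\MRF(\sigma)\;\le\; m+2R+2W\;\le\; m+4R+2X\;\le\; 4A+2X\;\le\;4\cdot\OPT(\sigma).
\qedhere
\]
\end{proof}

\section{The General Cost Model}
\label{sec:alpha}

Matching a packet against a rule may be more expensive than swapping two rules.
Following~\cite{Pacut}, let a visit cost $\alpha\ge1$, while a transposition
still costs~$1$.

\begin{corollary}
\label{cor:alpha}
If visits cost $\alpha\ge1$, then \MRF{} is strictly
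$\max\{2+2/\alpha,\,1+\alpha\}$-competitive on access sequences, for every
directed acyclic graph~$G$.
\end{corollary}

\begin{proof}
Inequalities~\eqref{eq:red} and~\eqref{eq:white} count operations and do not
depend on their prices. They show that \MRF{} makes $m+R+W\le 2A+X$ visits. It
makes no more transpositions than visits, so it pays at most $(1+\alpha)(2A+X)$,
whereas \OPT{} pays $\alpha A+X$.
\end{proof}

Since $2+2/\alpha\le4$, this implies the ratio $\max\{4,1+\alpha\}$
of~\cite[Theorem~8]{Pacut}.

\section{Insertions and Deletions}
\label{sec:update}

We return to $\alpha=1$ and adopt the assumptions of~\cite[Section~6]{Pacut}.
The dependency relation is transitive on all nodes, present or not, so a new node
always has a feasible position. An insertion into a list of length $n$ costs $n$,
and each algorithm may choose any feasible position. A deletion costs as much as
an access to the deleted node. \MRF{} makes no transpositions on either kind of
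request.

\begin{corollary}
\label{cor:update}
Under these assumptions, \MRF{} is strictly 4-competitive on sequences of
accesses, insertions and deletions.
\end{corollary}

\begin{proof}
Let $m$ and $A$ now cover both accesses and deletions, and let $N$ be the total
cost of insertions, which is the same for both algorithms. For a deletion of $x$,
color the nodes as for an access, and count one step for each node in front of
$x$ in the list of \MRF, with the color of that node. Then~\eqref{eq:red} holds
as before.

Each white node counted in a deletion forms an inversion with $x$, which
disappears with $x$. A deletion creates no inversions, and an insertion into a
list of length $n$ creates at most $n$. So~\eqref{eq:white} becomes
$W\le R+X+N$, and
\[
\MRF(\sigma)\le m+2R+2W+N\le 4A+2X+3N\le4(A+X+N)=4\cdot\OPT(\sigma).\qedhere
\]
\end{proof}

\section{Conclusions and Future Directions}
\label{sec:conclusions}

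The precedence constraints enter the analysis of \MRF{} at a single point: the
nodes that \OPT{} visits during a request are closed under dependencies. With
this observation, \MRF{} is as easy to analyze as Move-To-Front.

For lists without constraints, Basiak et al.~\cite{Basiak} have lowered the
deterministic ratio under unit costs from $4$ to $3.3904$. It would be
interesting to know whether the same closure property helps to carry such an
improvement over to arbitrary dependency graphs.

\end{document}
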